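\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\title{\LARGE \bf Exact conditions for global convergence of area-constrained\\ hierarchical formations under time-varying gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies planar single-integrator agents in a fixed triangulated hierarchy, where each follower feeds back two distance errors and one signed area error. Sugie, Tong, Anderson and Sun found the exact range of a constant area gain that gives global convergence to an isosceles triangle. We treat any nondegenerate triangle, a broad class of sign-preserving nonlinear feedbacks, and positive gains which vary arbitrarily in time within a compact convex set. We prove that global convergence holds for all such gain signals if and only if no constant gain in the set creates an incorrect equilibrium. In particular, the known isosceles threshold is also exact for bounded time-varying area gains. If too small and too large areas are given separate gains, the condition reduces to two thresholds, which can be met for every nondegenerate triangle. This includes triangles for which no single gain works. The results extend to any number of agents, provided that the first two start at different points.
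\end{abstract}

\section{INTRODUCTION}

Distance-based formation control is attractive because the agents need no common coordinate frame \cite{OPA}. However, distances do not distinguish a triangle from its mirror image, and the usual gradient laws have incorrect equilibria. Anderson et al. \cite{ASSAS} added a signed area term to the potential function in order to exclude the mirror image.

Sugie et al. \cite{SASD} used this potential in a hierarchy of equilateral triangles, and Cao et al. \cite{CSAS} obtained almost global convergence for general triangles with the area gain $K=4$. Let the desired triangle have base vertices $(\pm c,0)$ and apex $(a,b)$. Sugie, Tong, Anderson and Sun \cite[Theorem 1]{STAS} proved that, for $a=0$, the follower converges globally if and only if $K>b^2/(2c^2)$. They also showed that high gain is admissible for $a^2<8c^2$ and inadmissible for $a^2>8c^2$. The sufficiency parts appear in Liu et al. \cite{LQZK} as well. Restrictions on the shape have been removed by other controllers, based on switching \cite{LFQ}, orthogonal projections \cite{LQ} or bipolar coordinates \cite{MBHD}. See also \cite{KSAA} for an almost global result, and \cite{SMAC} for local results on nonlinear distance feedback.

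The gain conditions in \cite{SASD,CSAS,STAS,LQZK} assume that the gains are constant and that the two distance gains are equal. The closed loop is then a gradient system, so it suffices to find its equilibria. This reasoning fails when the gains drift or are scheduled, because the potential need not decrease. Even a planar linear system can be destabilized by switching within a convex set of stable matrices \cite{BBM}; see \cite{BCS} for nonlinear systems.

We show that this loss of convergence cannot occur for distance and area feedback. Under the assumptions of Section II, the results are as follows.
\begin{itemize}
\item For any nondegenerate triangle and any compact convex gain set, global convergence under all gain signals is equivalent to the absence of incorrect equilibria under all constant gains (Theorem 1). No bound on the rate of variation is needed.
\item With separate gains for too small and too large areas, the exact condition consists of two thresholds, and it is always feasible (Theorem 2, Corollary 2).
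\item The threshold $b^2/(2c^2)$ of \cite{STAS} stays exact for bounded time-varying area gains. If $2b^2\ge3c^2$, it also tolerates distance gains varying independently in $[\rho,1]$, precisely when $\rho\ge17-12\sqrt2\approx0.029$ (Corollary 1).
\item The same conditions are necessary and sufficient for a whole hierarchy whose first two agents start apart (Theorem 3).
\end{itemize}
The main step is to prove that the signs of the three feedback terms prevent a follower from circling its target forever at a positive distance.

\section{PROBLEM SETTING}

Consider $n$ agents $\dot p_k=u_k$ with $p_k\in{\bf R}^2$. Agent 1 is stationary, and agent 2 observes agent 1. Each agent $k\ge3$ observes two agents $i,j<k$, one of which observes the other. The underlying graph is thus a triangulated Laman graph \cite{CBB}. Let $J$ be the counterclockwise rotation by $\pi/2$. The signed area of the triangle $(i,j,k)$ is
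\[
Z_{i,j,k}=\tfrac12(p_k-p_i)^TJ(p_j-p_i).
\]
The desired distances $d^*_{ij}$ and areas $Z^*_{i,j,k}$ come from a configuration in which all these triangles are nondegenerate. We order $i,j$ so that $Z^*_{i,j,k}>0$. Let ${\cal P}$ be the set of configurations such that
\begin{itemize}
\item[(A)] $\|p_i-p_j\|=d^*_{ij}$ on every edge,
\item[(B)] $Z_{i,j,k}=Z^*_{i,j,k}$ on every triangle.
\end{itemize}

A function $g:{\bf R}\to{\bf R}$ is called {\it admissible} if it is locally Lipschitz, $eg(e)>0$ for $e\ne0$, and $\liminf_{e\to0}g(e)/e>0$. It need not be monotone. For agent $k\ge3$, put $z_1=p_k-p_i$, $z_2=p_k-p_j$, $d_1=d^*_{ik}$, $d_2=d^*_{jk}$, and
\[
e_l=\|z_l\|^2-d_l^2\quad(l=1,2),\qquad e_0=Z_{i,j,k}-Z^*_{i,j,k}.
\]
With admissible functions $g_0,g_1,g_2$, the control law is
\begin{equation}
\begin{split}
u_k&=-\kappa_1g_1(e_1)z_1-\kappa_2g_2(e_2)z_2-\tfrac12hJ(p_j-p_i),\\
h&=K_-\min\{g_0(e_0),0\}+K_+\max\{g_0(e_0),0\}.
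\end{split}
\label{law}
\end{equation}
So $K_-$ acts when the signed area is too small, and $K_+$ acts when it is too large. The law is locally Lipschitz and uses the same measurements as \cite{STAS}. We speak of {\it linear error feedback} if $g_0(e)=g_1(e)=g_2(e)=e$. The law of \cite{STAS} is linear error feedback with $\kappa_1=\kappa_2=1$ and a constant $K_-=K_+=K$.

Write $\theta=(\kappa_1,\kappa_2,K_-,K_+)$. A {\it gain set} is a nonempty compact convex set
\[
\Theta\subset(0,\infty)^3\times[0,\infty),
\]
and a {\it gain signal} is any measurable function $\theta:[0,\infty)\to\Theta$. Solutions are locally absolutely continuous, and relations involving time derivatives hold almost everywhere. The problem is to determine the gain sets for which the formation converges to ${\cal P}$ under every gain signal.

\section{PROPOSED METHOD}

We first analyze one follower with two pinned neighbors. We then derive the gain thresholds, and finally treat the hierarchy.

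\subsection{Analysis for a three-agent case}

Fix $p_i=[-c,0]^T$ and $p_j=[c,0]^T$, where $2c=d^*_{ij}$. Denote the position of agent $k$ by $q=[x,y]^T$ and its target by $q^*=[a,b]^T$, where $b>0$. Then $e_0=c(y-b)$, and (\ref{law}) becomes
\begin{equation}
\dot q=f(q,\theta):=-G_1z_1-G_2z_2-G_0\nu,
\label{pinned}
\end{equation}
where $\nu=[0,1]^T$, $G_l=\kappa_lg_l(e_l)$ for $l=1,2$, and $G_0=ch$. Note that $f$ is linear in $\theta$. The coefficients $G_1,G_2$ have the signs of $e_1,e_2$. The coefficient $G_0$ is negative for $y<b$, zero for $y=b$, and nonnegative for $y>b$.

The main result is the following.

{\bf Theorem 1:}~ Let $a\in{\bf R}$ and $b,c>0$. Let $g_0,g_1,g_2$ be admissible and let $\Theta$ be a gain set. The following statements are equivalent.
\begin{itemize}
\item[(a)] $f(q,\theta)\neq0$ for all $q\ne q^*$ and all $\theta\in\Theta$.
\item[(b)] For every constant $\theta\in\Theta$, all solutions of (\ref{pinned}) converge to $q^*$.
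\item[(c)] For every gain signal, all solutions of (\ref{pinned}) converge to $q^*$.
\item[(d)] There is $\lambda>0$ with the following property. For each $D>0$ there is $C>0$ such that
\[
\|q(t)-q^*\|\le Ce^{-\lambda t}\|q(0)-q^*\|\qquad(t\ge0)
\]
for every gain signal and every solution with $\|q(0)-q^*\|\le D$.
\end{itemize}

The proof uses four lemmas. Put $\delta=q-q^*$, and let $z_l^*$ be the value of $z_l$ at $q^*$. We have
\begin{equation}
e_l=2\delta^Tz_l^*+\|\delta\|^2=2\delta^Tz_l-\|\delta\|^2\qquad(l=1,2).
\label{id}
\end{equation}
For $y>0$ define
\[
W(q)=\|\delta\|^2/y.
\]
The number $1+W/(2b)$ is the hyperbolic cosine of the distance from $q$ to $q^*$ in the Poincar\'e half-plane. Each distance term in (\ref{pinned}) turns out to be a descent direction of $W$, whatever its gain.

{\bf Lemma 1}~ There are $R>r>0$ and $\lambda>0$ such that the following hold for all $\theta\in\Theta$.
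\begin{itemize}
\item[(i)] $\delta^Tf\le0$ if $\|\delta\|\ge R$.
\item[(ii)] $\delta^Tf\le-\lambda\|\delta\|^2$ if $\|\delta\|\le r$.
\item[(iii)] $\nabla W^Tf<0$ if $0<y\le b$ and $q\ne q^*$. When $K_+=0$, this also holds for $y>b$.
\end{itemize}

{\bf Proof}~ From (\ref{id}) and $G_0(y-b)\ge0$, we obtain
\[
-2\delta^Tf\ge\sum_{l=1}^2G_l(e_l+\|\delta\|^2).
\]
If $\|\delta\|\ge R:=2\max\{d_1,d_2\}$, then $e_1,e_2\ge0$, which gives (i). Near $q^*$, admissibility bounds the right side from below by $C_1(e_1^2+e_2^2)-C_2\|\delta\|^3$, where $C_1,C_2>0$ do not depend on $\theta$. Since $z_1^*$ and $z_2^*$ are linearly independent, (\ref{id}) gives (ii).

For (iii), we have $\nabla W=2\delta/y-\|\delta\|^2\nu/y^2$ and $\nu^Tz_l=y$. Hence (\ref{id}) yields $\nabla W^Tz_l=e_l/y$, and
\[
\nabla W^Tf=-\frac{G_1e_1+G_2e_2}{y}-G_0\left(\frac{2(y-b)}{y}-\frac{\|\delta\|^2}{y^2}\right).
\]
The first term is negative, since $q^*$ is the only point with $y>0$ and $e_1=e_2=0$. The second term is nonpositive for $y\le b$, and it vanishes for $y>b$ if $K_+=0$. {\bf (QED)}

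By (i), every solution exists for all $t\ge0$ and satisfies $\|\delta(t)\|\le\max\{\|\delta(0)\|,R\}$.

The next lemma says that, under (a), a solution which stays away from $q^*$ must surround it. This is a variant of the Poincar\'e--Bendixson and index theory for planar differential inclusions \cite{F}. We give a direct proof, which compares tangents with chords as in Hopf \cite{H}.

{\bf Lemma 2}~ Assume (a). If a solution stays in a compact set $Q$ with $q^*\notin Q$, then its $\omega$-limit set meets every ray from $q^*$.

{\bf Proof}~ The set $f(q,\Theta)$ is compact and convex. Let $v(q)$ be its unique element of least norm. Compactness and uniqueness imply that $v$ is continuous. By (a), $v$ vanishes only at $q^*$. Convexity gives
\[
v(q)^Tf(q,\theta)\ge\|v(q)\|^2\qquad(\theta\in\Theta).
\]
Put $\eta=\frac12\min_Q\|v\|^2>0$.

Take any $T>0$ and a small $\varepsilon>0$. As $Q$ is compact, there are $t_1\ge T$ and $t_2\ge t_1+1$ with $\|q(t_2)-q(t_1)\|\le\varepsilon$. The curve
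\[
\gamma(t)=q(t)-\frac{t-t_1}{t_2-t_1}\bigl(q(t_2)-q(t_1)\bigr),\qquad t_1\le t\le t_2,
\]
is closed and Lipschitz, with $\|\gamma-q\|\le\varepsilon$ and $\|\dot\gamma-\dot q\|\le\varepsilon$. For small $\varepsilon$, it avoids $q^*$ and satisfies $v(\gamma)^T\dot\gamma\ge\eta$. Integrating, and using the uniform continuity of $v\circ\gamma$, we find $s_0>0$ such that
\begin{equation}
v(\gamma(t))^T\bigl(\gamma(t+s)-\gamma(t)\bigr)>0\qquad(0<s\le s_0).
\label{chord}
\end{equation}
Hence the pairs $t'<t''$ with $\gamma(t')=\gamma(t'')$ form a nonempty compact set. Choose a pair minimizing $\tau=t''-t'$, and replace $\gamma$ by the $\tau$-periodic extension of its restriction to $[t',t'']$. This is a simple closed curve. It still satisfies $v(\gamma)^T\dot\gamma\ge\eta$, and so (\ref{chord}) holds for some $s_0>0$.

For $0<s\le\tau/2$, the loops $\ell_s(t)=\gamma(t+s)-\gamma(t)$ avoid the origin. They therefore have a common winding number about it. This number is odd, because $\ell_{\tau/2}(t+\tau/2)=-\ell_{\tau/2}(t)$. By (\ref{chord}), $v\circ\gamma$ has the same winding number.

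If $\gamma$ missed a closed ray from $q^*$, it would be contractible in the complement of that ray, where $v\neq0$. The winding number of $v\circ\gamma$ would then be zero. Thus $\gamma$ meets every such ray, and $q(t)$ comes within $\varepsilon$ of the ray at some time $t\ge T$. Letting $T\to\infty$ and $\varepsilon\to0$ completes the proof. {\bf (QED)}

The next lemma is the key step. It does not assume (a).

{\bf Lemma 3}~ If a solution stays in a compact set $Q$ with $q^*\notin Q$, then its $\omega$-limit set $\Omega$ misses some ray from $q^*$.

{\bf Proof}~ Suppose that $\Omega$ meets every ray. We distinguish two cases according to the desired angle at agent $k$.

{\bf (i)} Suppose that $z_1^{*T}z_2^*\ge0$. Let $N$ be the closed convex cone generated by $z_1^*,z_2^*,\nu$, and let $N^\circ\neq\emptyset$ be its interior. The generators have pairwise nonnegative inner products. So $\delta\in N$ implies $e_1,e_2\ge0$ by (\ref{id}), as well as $y\ge b$ and $z_l=z_l^*+\delta\in N$. Consequently $-f\in N$ whenever $\delta\in N$.

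If $\delta(T)\in N^\circ$, then $\delta(t)\in N^\circ$ for all $t\le T$. Indeed, at the last time $t<T$ where this failed, we would have
\[
\delta(t)=\delta(T)+\int_t^T(-f)\,dt'\in N^\circ+N\subset N^\circ .
\]
Since $\Omega$ meets $q^*+N^\circ$, there are arbitrarily large such $T$. Hence $y(t)>b$ for all $t$. Then $\Omega$ misses the downward ray from $q^*$, which is a contradiction.

{\bf (ii)} Suppose that $z_1^{*T}z_2^*=a^2+b^2-c^2<0$. Then $|a|<c$ and $d_1,d_2<2c$. By reflecting $x$ and exchanging the indices $1,2$ if necessary, we may assume $a\ge0$. Put
\[
A=c+a,\qquad B=c-a,\qquad \xi=x-a,
\]
so that $A\ge B>0$ and
\[
\dot\xi=-G_1(A+\xi)+G_2(B-\xi),\qquad \dot y=-(G_1+G_2)y-G_0.
\]
Consider the half-strip $\Sigma=\{|x|<c,\ y>0\}$. We have $\dot y>0$ on $y=0$, $\dot x=-2cG_1<0$ on $x=c$, and $\dot x=2cG_2>0$ on $x=-c$. These inequalities persist near each boundary point, uniformly in $\theta$, so no solution leaves $\Sigma$. Since $\Omega$ meets the upward ray from $q^*$, our solution enters $\Sigma$. We consider it from then on.

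{\bf (ii-a)} We claim that
\begin{equation}
|\xi(t_2)|\le|\xi(t_1)|\quad\mbox{if $y(t_1)=y(t_2)=b$ and $y\ge b$ on $[t_1,t_2]$.}
\label{return}
\end{equation}
On this interval $G_0\ge0$. Moreover, $\xi\le0$ implies $e_2\ge0$, and $\xi\ge0$ implies $e_1\ge0$, strictly if $\xi>0$. Direct calculation gives
\[
\frac{d}{dt}\frac{y}{A+\xi}=-\frac{2cyG_2+(A+\xi)G_0}{(A+\xi)^2},\qquad
\frac{d}{dt}\frac{y}{B-\xi}=-\frac{2cyG_1+(B-\xi)G_0}{(B-\xi)^2}.
\]
Almost everywhere, the maximum of two Lipschitz functions has the derivative of an entry attaining it. In
\[
Y=\max\left\{\frac{Ay}{A+\xi},\ \frac{By}{B-\xi}\right\},
\]
the first entry attains the maximum for $\xi\le0$ and the second for $\xi\ge0$. Hence $Y$ is nonincreasing on $[t_1,t_2]$.

Let $s=|\xi(t_1)|$. If $\xi(t_1)=-s$, then $Y\le Ab/(A-s)$. Together with $y\ge b$, this gives $-s\le\xi\le Bs/A\le s$, as claimed.

Now let $\xi(t_1)=s>0$. Then $Y\le Bb/(B-s)$ gives $\xi\le s<B$ throughout the interval. For the lower bound, define
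\[
M=\max\{y^2,\ d_1^2-(A+\xi)^2\},\qquad M_0=b^2+2Bs-s^2 .
\]
We have $M(t_1)=b^2<M_0$. We check that $\dot M\le0$ whenever $M>M_0$.
\begin{itemize}
\item If the first entry attains the maximum, then $e_1\ge0$ and $e_2>(B-s)^2+M_0-d_2^2=0$. So $\dot y\le0$.
\item If the second entry attains it, then $e_1\le0$. This forces $\xi\le0$, and hence $e_2\ge0$. So $\dot\xi\ge0$.
\end{itemize}
It follows that
\[
d_1^2-(A+\xi(t_2))^2\le M_0\le b^2+2As-s^2=d_1^2-(A-s)^2 .
\]
Since $A+\xi>0$, we get $\xi(t_2)\ge-s$. This proves (\ref{return}).

{\bf (ii-b)} On the line $y=b$ we have $W=\xi^2/b$. Let $T_0<T_1$ be two times at which $y=b$. By (\ref{return}), the integral of $\dot W$ over each component of the open set $\{t\in(T_0,T_1):y(t)>b\}$ is nonpositive. Summing over the components gives
\begin{equation}
W(q(T_1))-W(q(T_0))\le\int_{\{t\in[T_0,T_1]:\,y(t)\le b\}}\dot W\,dt .
\label{Wsum}
\end{equation}
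The integrand is negative by Lemma 1(iii).

The set $\Omega$ contains points on both sides of the line $y=b$. So, for some $\beta\in(0,b)$, the function $y(t)$ crosses the interval $[\beta,b]$ infinitely often. The speed is bounded, and thus the solution spends infinite time in the compact set $Q\cap\{\beta\le y\le b\}$. On this set, $\dot W$ is bounded above by a negative constant. Hence the right side of (\ref{Wsum}) tends to $-\infty$ as $T_1\to\infty$. This contradicts $W\ge0$. {\bf (QED)}

The last lemma is a standard compactness property.

{\bf Lemma 4}~ Let $q^m$, $m=1,2,\dots$, be uniformly bounded solutions of $\dot q^m=f(q^m,\theta^m(t))+w^m(t)$ on $[0,\infty)$. Assume that the $\theta^m$ are gain signals and that $\sup_t\|w^m(t)\|\to0$. Then a subsequence converges, uniformly on bounded intervals, to a solution of (\ref{pinned}) for some gain signal.

{\bf Proof}~ By the Arzel\`a--Ascoli theorem and weak-$*$ compactness, we may assume that $q^m$ converges locally uniformly and that $\theta^m$ converges weak-$*$ in $L^\infty$. The limit of $\theta^m$ takes values in $\Theta$, since $\Theta$ is closed and convex. As $f$ is continuous in $q$ and linear in $\theta$, we can pass to the limit in the integral equation. {\bf (QED)}

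{\bf Proof of Theorem 1}~ The implications (d)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate. Assume (a). A solution which never enters the ball $\|\delta\|<r$ stays in a compact set not containing $q^*$. Lemmas 2 and 3 together exclude this, so every solution enters the ball.

For $\|\delta(0)\|\le D$, the entry times have a common bound $T$. Otherwise Lemma 4 would produce a solution which never enters. After entry, $\|\delta\|$ decays at the rate $\lambda$ by Lemma 1(ii). Hence (d) holds with $C=e^{\lambda T}\max\{D,R\}/r$. {\bf (QED)}

\subsection{Gain conditions for general and isosceles triangles}

We now express (a) as bounds on the area gains. Let $\kappa=(\kappa_1,\kappa_2)$ range over a nonempty compact convex set ${\cal D}\subset(0,\infty)^2$. Define
\[
\Gamma=\{(q,\kappa)\in{\bf R}^2\times{\cal D}:\ G_1(x+c)+G_2(x-c)=0,\ G_1+G_2<0\}
\]
and, for $y\neq b$,
\[
\Phi(q,\kappa)=-\frac{(G_1+G_2)\,y}{c\,g_0(c(y-b))}.
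\]
With the conventions $\sup\emptyset=0$ and $\inf\emptyset=\infty$, put
\[
K_{\rm lo}=\sup_{\Gamma\cap\{y<0\}}\Phi,\qquad K_{\rm up}=\inf_{\Gamma\cap\{y>b\}}\Phi .
\]

{\bf Theorem 2:}~ For any $a\in{\bf R}$, $b,c>0$ and admissible $g_0,g_1,g_2$, we have $K_{\rm lo}<\infty$ and $K_{\rm up}>0$. Let $\underline K>0$ and $\overline K\ge0$. All solutions of (\ref{pinned}) converge to $q^*$ for all bounded measurable gains with
\[
\kappa(t)\in{\cal D},\qquad K_-(t)\ge\underline K,\qquad 0\le K_+(t)\le\overline K
\]
if and only if
\begin{equation}
\underline K>K_{\rm lo}\quad\mbox{and}\quad\overline K<K_{\rm up}.
\label{two}
\end{equation}

{\bf Proof}~ There is no equilibrium on $y=0$, since $\dot y>0$ there. By Lemma 1(iii), an incorrect equilibrium therefore has either $y<0$, or $y>b$ and $K_+>0$. In both cases $G_0/y>0$, so $\dot y=0$ forces $G_1+G_2<0$. Thus the incorrect equilibria are exactly the points of $\Gamma$ with $y<0$ and $K_-=\Phi$, and those with $y>b$ and $K_+=\Phi$.

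The set $\Gamma$ is bounded, because $e_1<0$ or $e_2<0$ on it. Since $\Phi$ is continuous for $y\le0$, we get $K_{\rm lo}<\infty$. If $K_{\rm lo}>0$, any limit point of a maximizing sequence has $\Phi>0$, and so it lies in $\Gamma\cap\{y<0\}$. The supremum is then attained.

Suppose that $K_{\rm up}<\infty$. A minimizing sequence consists of incorrect equilibria whose gains, with $K_-=1$, lie in one gain set. By Lemma 1(ii), these equilibria stay away from $q^*$. A limit point is therefore an incorrect equilibrium with $y\ge b$ and $K_+=K_{\rm up}$. By the first paragraph, $K_{\rm up}>0$ and the infimum is attained.

If (\ref{two}) holds, every gain set ${\cal D}\times[\underline K,K']\times[0,\overline K]$ satisfies (a), and Theorem 1 applies. If it fails, a permitted constant gain with $K_-=K_{\rm lo}$ or $K_+=K_{\rm up}$ has an incorrect equilibrium. {\bf (QED)}

The two inequalities in (\ref{two}) concern different gains, so they can always be met. For instance, one may take $K_+=0$ and any constant $K_->K_{\rm lo}$.

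For linear error feedback, $\Gamma$ can be described by one scalar parameter. A similar reduction is used for stationary points in trilateration \cite{LLAO}. Put
\[
\kappa_s=\kappa_1+\kappa_2,\quad m=\frac{c(\kappa_2-\kappa_1)}{\kappa_s},\quad \sigma=c^2-m^2,\quad \alpha=a-m,
\]
and $\mu=\alpha^2+b^2-(x-m)^2-y^2$. Expansion gives
\[
G_1+G_2=-\kappa_s\mu,\qquad G_1(x+c)+G_2(x-c)=\kappa_s\{(2\sigma-\mu)(x-m)-2\sigma\alpha\}.
\]
If $\alpha=0$, then $y^2<b^2$ on $\Gamma$. If $\alpha\neq0$, the points of $\Gamma$ for this $\kappa$ are given by $\mu>0$, $\mu\ne2\sigma$, and
\begin{equation}
x=m+\frac{2\sigma\alpha}{2\sigma-\mu},\qquad
y^2=b^2+\mu\left\{\frac{\alpha^2(\mu-4\sigma)}{(\mu-2\sigma)^2}-1\right\},\qquad
\Phi=\frac{\kappa_s\mu y}{c^2(y-b)} .
\label{param}
\end{equation}
Since $(\mu-2\sigma)^2-8\sigma(\mu-4\sigma)=(\mu-6\sigma)^2$, the expression in braces has the maximum $\alpha^2/(8\sigma)-1$, attained at $\mu=6\sigma$. Hence
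\begin{equation}
K_{\rm up}=\infty\iff(a-m)^2\le8(c^2-m^2)\ \mbox{ for all }\kappa\in{\cal D}.
\label{high}
\end{equation}
If this inequality fails for some $\kappa$, increase $\mu$ from $6\sigma$ until $y$ falls to $b$. Then $\Phi\to\infty$, so every sufficiently large $K_+$ has an incorrect equilibrium.

We first apply these results to isosceles triangles with a single area gain.

{\bf Corollary 1:}~ Let $a=0$, $g_0(e)=e$, $K_-=K_+=K(t)$ and $\underline K>0$.

(i) Let $\kappa_1=\kappa_2=1$ and $g_1=g_2=g$, where $g$ is admissible, odd, and concave on $[0,\infty)$. Global convergence holds for every bounded measurable $K(t)\ge\underline K$ if and only if
\begin{equation}
\underline K>K_*:=\max_{0\le s\le b}\frac{2s\,g(b^2-s^2)}{c^2(b+s)} .
\label{Kstar}
\end{equation}
Every constant $K\in(0,K_*]$ has an incorrect equilibrium. For $g(e)=e$, we have $K_*=b^2/(2c^2)$.

(ii) Consider linear error feedback with $2b^2\ge3c^2$, and let $0<\rho\le1$. Global convergence holds for all measurable $\kappa_1(t),\kappa_2(t)\in[\rho,1]$ and every bounded measurable $K(t)\ge\underline K$ if and only if
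\[
\underline K>\frac{b^2}{2c^2}\quad\mbox{and}\quad\rho\ge17-12\sqrt2 .
\]

{\bf Proof}~ {\bf (i)} The function $g$ is nondecreasing, and it is subadditive on $[0,\infty)$. Put $\bar e=(e_1+e_2)/2=x^2+y^2-b^2$. If $\bar e\ge0$, then $g(e_1)\ge g(-e_2)=-g(e_2)$. So $\bar e<0$ on $\Gamma$. This gives $|y|<b$ on $\Gamma$, and $K_{\rm up}=\infty$.

On $\Gamma$ we also have
\[
-g(e_1)-g(e_2)\le2g(-\bar e)\le2g(b^2-y^2).
\]
The first inequality follows from concavity if $e_1,e_2\le0$. If, say, $e_1>0$, it follows from $g(-e_2)\le g(e_1)+2g(-\bar e)$. Hence, at $y=-s<0$, $\Phi$ is at most the quotient in (\ref{Kstar}). Equality holds at the points $[0,-s]^T$, $0<s<b$, which lie in $\Gamma$. Thus $K_{\rm lo}=K_*$, and $\Phi$ takes every value in $(0,K_*]$ by continuity. Theorem 2 now gives the assertion. For $g(e)=e$, the quotient is $2s(b-s)/c^2$.

{\bf (ii)} For ${\cal D}=[\rho,1]^2$, the largest value of $|m|$ is $c(1-\rho)/(1+\rho)$. By (\ref{high}), $K_{\rm up}=\infty$ exactly when $(1-\rho)/(1+\rho)\le2\sqrt2/3$, that is, $\rho\ge17-12\sqrt2$. For smaller $\rho$, all sufficiently large constant $K$ fail for some $\kappa\in{\cal D}$.

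It remains to show that $K_{\rm lo}=b^2/(2c^2)$. This value of $\Phi$ occurs at $q=[0,-b/2]^T$ and $\kappa=(1,1)$. Take any point of $\Gamma$ with $y=-s<0$. If $e_1,e_2\le0$, then $|G_1+G_2|\le2(b^2-s^2)$, and $\Phi\le b^2/(2c^2)$ as in (i). Otherwise exactly one error is negative, and $|G_1+G_2|\le b^2+c^2-s^2$. The same bound on $\Phi$ then follows from
\[
s\left(\tfrac12b^2+c^2\right)-s^3\le\tfrac76b^2s-s^3\le2\left(\tfrac7{18}\right)^{3/2}b^3<\tfrac12b^3 .
\]
{\bf (QED)}

Theorem 1 of \cite{STAS} is the case of (i) with $g(e)=e$ and constant $K$. Part (i) also covers saturating functions such as $\tanh$. Part (ii) includes equilateral triangles, and it permits the ratio of the two distance gains to reach $17+12\sqrt2\approx33.97$.

For general triangles there is a simple design rule.

{\bf Corollary 2:}~ Consider linear error feedback with $\kappa_1=\kappa_2=1$. For any $a\in{\bf R}$ and $b,c>0$, global convergence holds for all bounded measurable gains with
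\[
K_-(t)\ge\frac{2(a^2+b^2)}{c^2},\qquad 0\le K_+(t)\le8 .
\]
The constant $8$ cannot be replaced by a larger one that is valid for all triangles.

{\bf Proof}~ Here $m=0$, $\sigma=c^2$ and $\kappa_s=2$. On $\Gamma\cap\{y<0\}$ we have $\Phi<2\mu/c^2\le2(a^2+b^2)/c^2$. On $\Gamma\cap\{y>b\}$, (\ref{param}) forces $\mu>4c^2$, so $\Phi>2\mu/c^2>8$. Each threshold is attained when it is positive and finite, and hence (\ref{two}) holds. Finally, fix $b,c$ and $\mu>4c^2$, and let $a\to\infty$ in (\ref{param}) with $y>0$. Then $y\to\infty$ and $\Phi\to2\mu/c^2$, which can be made arbitrarily close to $8$. {\bf (QED)}

\subsection{Hierarchical control strategy}

Let $u_1=0$ and
\[
u_2=-\kappa_0(t)\,g\bigl(\|p_2-p_1\|^2-d_{12}^{*2}\bigr)(p_2-p_1),
\]
where $g$ is admissible and $\kappa_0$ is measurable with values in a compact subinterval of $(0,\infty)$. Each agent $k\ge3$ uses (\ref{law}) with its own admissible functions and its own gain set $\Theta_k$. All followers move simultaneously.

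{\bf Theorem 3:}~ The formation converges to a point of ${\cal P}$, for all gain signals and all initial states with $p_1(0)\ne p_2(0)$, if and only if condition (a) of Theorem 1 holds for every agent $k\ge3$. In that case, each such solution converges exponentially.

{\bf Proof}~ Suppose that (a) fails for agent $k$. Place the earlier agents in the desired formation, and place agent $k$ at an incorrect equilibrium with the corresponding constant gain. None of these agents moves, so the condition is necessary.

For sufficiency, we show by induction that $p_k$ converges exponentially, that $\dot p_k$ decays exponentially, and that the limits satisfy (A) and (B). Agent 2 stays on a ray from $p_1$. Its distance $\varrho$ from $p_1$ obeys $\dot\varrho=-\kappa_0g(\varrho^2-d_{12}^{*2})\varrho$, and remains between $\varrho(0)>0$ and $d_{12}^*$. On that interval, $g(\varrho^2-d_{12}^{*2})\varrho/(\varrho-d_{12}^*)$ has a positive lower bound. This proves the claim for $k=2$. Now let $k\ge3$, and assume the claim for all earlier agents.

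{\bf (i)} We first exclude finite escape. From (\ref{law}),
\[
\tfrac12\tfrac{d}{dt}\|z_1\|^2=-G_1\|z_1\|^2-G_2z_1^Tz_2-hZ_{i,j,k}-z_1^T\dot p_i .
\]
Since $p_j-p_i$ is bounded, the first two terms are nonpositive for large $\|z_1\|$. The third is positive only if $0<Z_{i,j,k}<Z^*_{i,j,k}$, where it is bounded. So the right side is at most a constant times $1+\|z_1\|$, and $p_k$ exists for all $t\ge0$.

{\bf (ii)} Next we prove boundedness. For large $t$, the vector $z_0=p_j-p_i$ is bounded away from zero. The point
\[
\hat p=p_i+2Z^*_{i,j,k}Jz_0/\|z_0\|^2
\]
is then bounded, and its derivative is integrable. We have $\frac12(p_k-\hat p)^TJz_0=e_0$. So the area term contributes $-he_0\le0$ to $(p_k-\hat p)^Tu_k$. The distance terms also contribute nonpositively when $\|p_k-\hat p\|$ exceeds a fixed radius. Outside this radius, $\frac{d}{dt}\|p_k-\hat p\|\le\|\dot{\hat p}\|$. Hence $p_k$ is bounded.

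{\bf (iii)} Translate and rotate the coordinates so that the limits of $p_i$ and $p_j$ are $[-c,0]^T$ and $[c,0]^T$. Since (\ref{law}) is locally Lipschitz, uniformly in the gains,
\[
\dot p_k=f(p_k,\theta(t))+w(t),
\]
where $w$ decays exponentially. By Lemma 4, a subsequence of the shifts $p_k(m+\cdot)$, $m=1,2,\dots$, converges to a solution of (\ref{pinned}). That solution tends to $q^*$ by Theorem 1. Thus $\delta=p_k-q^*$ satisfies $\|\delta\|<r$ at arbitrarily late times.

For $\|\delta\|\le r$, Lemma 1(ii) gives $\frac{d}{dt}\|\delta\|\le-\lambda\|\delta\|+\|w\|$. At late times $\|w\|<\lambda r$, so this ball cannot be left, and $\delta$ decays exponentially. The same holds for $\dot p_k$, because $f(q^*,\theta)=0$. This completes the induction. {\bf (QED)}

The restriction $p_1(0)\neq p_2(0)$ cannot be dropped, since otherwise agent 2 never moves.

{\it Remark:}~ Theorem 3 remains true under arbitrary speed limits $U_k>0$, that is, with $u_k$ replaced by $\chi_ku_k$, where $\chi_k=U_k/\max\{U_k,\|u_k\|\}$. Indeed, the boundedness arguments above use no lower bound on the gains of the agent under consideration. So along each solution, $\chi_k\ge\chi_0$ for some $\chi_0>0$. The set $\{\chi\theta:\chi_0\le\chi\le1,\ \theta\in\Theta_k\}$ is again a gain set satisfying (a), and the rest of the proof applies.

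\section{NUMERICAL EXAMPLE}

We show by direct calculation that two area gains can be needed. Consider linear error feedback with $\kappa_1=\kappa_2=1$ and $(a,b,c)=(5,1,1)$. Then (\ref{param}) reads
\[
x=\frac{10}{2-\mu},\qquad y^2=26-\mu-\frac{100}{(\mu-2)^2},\qquad\Phi=\frac{2\mu y}{y-1}.
\]
At $\mu=5$ and $y=\sqrt{89}/3>3$, we have $\Phi<15$. As $\mu$ increases until $y$ reaches $1$, $\Phi$ tends to infinity. At $\mu=12$ and $y=-\sqrt{13}<-3$, we have $\Phi>18$. As $\mu$ increases until $y$ reaches $0$, $\Phi$ tends to zero. Hence every $K_+\ge15$ and every $K_-\in(0,18]$ has an incorrect equilibrium. For this triangle, the law of \cite{STAS} is not globally convergent for any $K>0$.

On the other hand, at $y=-s<0$ we have $\mu\le26-s^2$. Since $11s-s^3\le2(11/3)^{3/2}<15$, it follows that
\[
\Phi\le\frac{2s(26-s^2)}{s+1}<30 .
\]
Thus $K_{\rm lo}<30$, and $K_{\rm up}>8$ by the proof of Corollary 2. By Theorem 2, any bounded measurable gains with $K_-(t)\ge30$ and $0\le K_+(t)\le8$ give global convergence.

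\section{CONCLUSIONS}

For planar hierarchical formations with admissible distance and signed area feedback, variation of the gains within a gain set can prevent global convergence only if some constant gain in the set already does. This extends the exact isosceles condition of \cite{STAS} to time-varying gains and nonlinear feedback. With two area gains, it gives an exact and always feasible condition for every nondegenerate triangle. The results assume single integrators, a fixed hierarchy and distinct initial positions of the first two agents, and they do not address collisions. Lemma 2 relies on planar topology, so the corresponding question for signed volumes in space is not settled here.

\end{document}
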